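# RankBoN: Best-of-$n$ with Signed Rank Weights and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft variants of Best-of-$n$ sampling return one of $n$ candidates so as to imitate a reward-tilted distribution. ExpBoN (Liu, Wan, and Gündüz 2026) does this with total variation error $\Theta(\rho^n)$ and KL error $\Theta(\rho^{2n})$, where $\rho$ is the rejection probability of the best rejection sampler. We show that these rates can be beaten using the same information, and we determine by how much. Our rule, RankBoN, gives signed weights to all ranks of the ExpBoN scores and averages out the noise. With no tuning and no knowledge of the reward range, its errors are at most $\rho^{2n-o(n)}$ and $\rho^{4n-o(n)}$ on every instance with $\rho\ge 1/\sqrt3$. This doubling of the exponent is the best possible. More generally, we characterize all nondecreasing functions of $\rho$ that can replace $\rho$ in the convergence theorem, and RankBoN attains each of them. If $\rho\le\rho_0$ is known, the optimal geometric rate is $\rho_0/(1+\sqrt{1-\rho_0})^2$ for $\rho_0\le3/4$, and $\rho_0^{\pi^2/2+o(1)}$ as $\rho_0\to1$.

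## 1 Introduction

Test-time alignment steers a language model toward high-reward responses without changing its parameters. Best-of-$n$ (BoN) sampling generates $n$ responses and keeps the one that scores highest (Stiennon et al. 2020). Soft Best-of-$n$ (SBoN) randomizes this choice. Its output approaches the tilted distribution that solves KL-regularized reward maximization, at a polynomial rate (Verdun et al. 2025). Debiasing can raise the polynomial order of such resampling schemes (Cui and Liu 2025).

Liu, Wan, and Gündüz (2026) obtained a geometric rate with ExpBoN, which adds exponential noise to the rewards before maximizing. This selection step is the permute-and-flip mechanism (McKenna and Sheldon 2020; Ding et al. 2021). Their main result, Theorems 3.1 and 3.2, gives total variation (TV) error $\Theta(\rho^n)$ and KL error $\Theta(\rho^{2n})$ on every finite instance.

Two other papers suggest that this rate is final. Building on Block and Polyanskiy (2023), Shin, Pang, and Jun (2026) study the same rule under the name *uniform race*. They prove that, for each fixed $n$, the minimax TV error over all instances with $\rho\le\rho_0$ is exactly $\rho_0^n$. They also show that this guarantee determines the rule under natural invariance conditions. Kurennoy, Yarullin, and Reid (2026) obtain the same minimax value with independence Metropolis–Hastings, which has the same output law.

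In those lower bounds the instance may change with $n$. The convergence theorem for ExpBoN fixes the instance and lets $n$ grow. We show that $\rho^n$ is not optimal in this setting. Our contributions are the following.

- We introduce RankBoN and prove an exact finite-$n$ decomposition of its output. The rule uses only the observed rewards and the temperature.
- We give a tuning-free version that squares the ExpBoN error, up to a subexponential factor, whenever $\rho\ge1/\sqrt3$. A second version beats ExpBoN asymptotically on every instance. Both results have matching impossibility theorems.
- We characterize all achievable monotone rate functions. Given an upper bound $\rho_0$ on $\rho$, the largest possible gain in the exponent tends to $\pi^2/2$ as $\rho_0\to1$.

Several of our tools have precedents. Cancelling a geometric error with Chebyshev weights is classical (Golub and Varga 1961). Polynomials with controlled coefficients that equal one at the origin and are small on an interval appear in support estimation (Wu and Yang 2019). Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials. Our lower bounds follow the use of complex analysis in coin simulation (Nacu and Peres 2005) and population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2017).

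## 2 BoN with Signed Rank Weights

An *instance* consists of a distribution $P$ with finite support, a reward $r$ that is nonconstant on the support, and a temperature $\lambda>0$. Let $r_{\min}$ and $r_{\max}$ be the extreme rewards on the support, and put

$$
w(x)=e^{(r(x)-r_{\max})/\lambda},\qquad \rho=1-\mathbb E_P[w(X)],\qquad P^\star(x)=\frac{P(x)w(x)}{1-\rho}.
$$

Here $P^\star$ is the tilted target, and $\rho\in(0,1)$ is the parameter $\rho_\lambda$ of Liu, Wan, and Gündüz (2026). We also write $L=(r_{\max}-r_{\min})/\lambda$ and $a=e^{-L}$, so that $a\le w\le1$.

A *selection rule* receives $X_1,\dots,X_n$ drawn i.i.d. from $P$ and returns one of them, possibly at random. It is defined for every $n$ and has no other access to $P$. If $Q_n$ is its output law, its *rate* on the instance is

$$
\limsup_{n\to\infty}\mathrm{TV}(Q_n,P^\star)^{1/n}.
$$

Our lower bounds allow the rule to know $\lambda$ and the entire function $r$. Our constructions use only the differences $(r(X_i)-r(X_j))/\lambda$.

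ExpBoN returns the candidate with the largest score $r(X_i)/\lambda+E_i$, where the $E_i$ are independent $\mathrm{Exp}(1)$ variables. Its rate is $\rho$. The candidates ranked second, third, and so on are also approximately distributed as $P^\star$. We combine the ranks so that their errors cancel.

A polynomial $h$ of degree at most $k$ has a unique Bernstein expansion

$$
h(z)=\sum_{l=0}^k h_l\binom kl z^l(1-z)^{k-l},
$$

and we set $\|h\|_k=\max_l|h_l|$. Split the budget as $n=m+k$ with $m,k\ge1$. Choose a real polynomial $T$ of degree at most $k$ with $T(0)=1$, and let

$$
S(z)=(1-z)^mT(z).
$$

The degree-$n$ Bernstein coefficients $s_0,\dots,s_n$ of $S$ satisfy $s_0=1$ and $s_n=0$.

> **Best-of-$n$ with Signed Rank Weights (RankBoN)**
>
> 1. Generate $n$ candidates from $P$ and evaluate their rewards.
> 2. Let $\pi_{il}$ be the probability, over the exponential noise alone, that candidate $i$ has the $l$-th largest ExpBoN score.
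> 3. Set $\sigma_i=\sum_{l=1}^n(s_{l-1}-s_l)\,\pi_{il}$.
> 4. If all $\sigma_i$ are nonnegative, return $X_i$ with probability $\sigma_i$. Otherwise apply ExpBoN to the same candidates.

The $\sigma_i$ sum to $s_0-s_n=1$. They are integrals of piecewise polynomials, given in (4) below, so they can be computed with polynomially many arithmetic operations. The choice $T=(1-z)^k$ recovers ExpBoN.

## 3 Theoretic Guarantees

### 3.1 Exact Decomposition and Convergence

The rank weights $s_{l-1}-s_l$ may be negative. Our first result shows that averaging over the noise makes the selection probabilities nonnegative, and it identifies the output law $\widehat P_n$.

**Theorem 3.1 (Exact Decomposition).** *Suppose that*

$$
2n\,\|T\|_k\,(1-a)^{m-1}\le a. \tag{1}
$$

*Then all $\sigma_i$ are nonnegative for every candidate pool, and*

$$
\widehat P_n=\bigl(1-S(1-\rho)\bigr)P^\star+R_n,\qquad \sum_x|R_n(x)|\le\int_{1-\rho}^1|S'(z)|\,dz,
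$$

*where the signed measure $R_n$ vanishes on $\{r=r_{\max}\}$. With $q=P^\star(r=r_{\max})$ and $\varepsilon_n=\max_{[1-\rho,1]}|S|$,*

$$
q\,|S(1-\rho)|\le \mathrm{TV}(\widehat P_n,P^\star)\le\int_{1-\rho}^1|S'(z)|\,dz\le 2n\varepsilon_n .
$$

*If $\xi_n:=2n^2\varepsilon_n/(a\rho)\le1/2$, then both KL divergences between $\widehat P_n$ and $P^\star$ are at most $2\xi_n^2$.*

For $S=(1-z)^n$, the TV bounds are the ExpBoN bounds $q\rho^n\le\mathrm{TV}\le\rho^n$. A better polynomial gives a better rate. Let $C_k$ be the Chebyshev polynomial, defined by $C_k(\cos\tau)=\cos k\tau$, and put

$$
\varphi_2(\rho)=\begin{cases}1/3,&\rho\le3/4,\\ \rho^2,&\rho>3/4.\end{cases}
$$

**Theorem 3.2 (Squared Rate).** *Let $T(z)=C_k\bigl(\frac{5-8z}{3}\bigr)/C_k\bigl(\frac53\bigr)$. If $m\ge1+e^L(L+2\log 2n)$, then*

$$
\mathrm{TV}(\widehat P_n,P^\star)\le4n\,\rho^m\varphi_2(\rho)^{n-m}.
$$

*In particular, the single rule with $m=\lceil\sqrt n\rceil$ satisfies, on every instance,*

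$$
\mathrm{TV}(\widehat P_n,P^\star)\le\varphi_2(\rho)^{\,n-O(\sqrt n)},
$$

$$
\max\bigl\{D_{\rm KL}(\widehat P_n\Vert P^\star),\,D_{\rm KL}(P^\star\Vert\widehat P_n)\bigr\}\le\varphi_2(\rho)^{\,2n-O(\sqrt n)}.
$$

Compared to ExpBoN, this rule is exponentially more accurate for all $\rho>1/3$. For $\rho\ge1/\sqrt3$, it asymptotically needs at most half as many candidates to reach a given error. The gain carries over to the expected reward, whose error is at most $r_{\max}-r_{\min}$ times the TV error.

A different polynomial improves on ExpBoN with no restriction on $\rho$.

**Corollary 3.3 (Improvement on Every Instance).** *For every nonnegative sequence $b_n=o(n)$, there is a RankBoN rule with $\mathrm{TV}(\widehat P_n,P^\star)=o(e^{-b_n}\rho^n)$ on every instance.*

These bounds apply once $n$ exceeds a threshold that depends on the instance. In Theorem 3.2 the threshold for the finite-$n$ bound depends only on $L$. Some dependence on the instance is unavoidable, by the fixed-$n$ minimax theorem of Shin, Pang, and Jun (2026, Corollary 1).

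### 3.2 Optimal Rates

We next determine which monotone functions of $\rho$ can serve as a convergence rate.

**Theorem 3.4 (Achievable Rates).** *For a nondecreasing function $\varphi:(0,1)\to[0,1]$, the following are equivalent.*

*(a) Some selection rule has rate at most $\varphi(\rho)$ on every instance with two support points.*

*(b) For every $\delta\in(0,1)$, there are an integer $k\ge1$ and a real polynomial $T$ of degree at most $k$ such that*

$$
T(0)=1,\qquad\|T\|_k\le e^{\delta k},\qquad |T(1-\rho)|\le(\varphi(\rho)+\delta)^k\quad\text{for }0<\rho\le1-\delta. \tag{2}
$$

*(c) Some RankBoN rule has rate at most $\varphi(\rho)$ on every instance, and satisfies $\limsup_n D_{\rm KL}^{1/n}\le\varphi(\rho)^2$ in both directions.*

Thus RankBoN attains every monotone guarantee that any selection rule attains. Knowing the reward function, including its range, does not enlarge this set of guarantees.

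The next result shows that Theorem 3.2 and Corollary 3.3 are sharp.

**Theorem 3.5 (Limits of Improvement).** *Fix any selection rule and any $\rho_0\in(0,1)$.*

*(i) For every $c>2$, some two-point instance with $\rho>\rho_0$ has rate greater than $\rho^c$.*

*(ii) Some two-point instance with $\rho<\rho_0$ has rate at least $\rho$.*

By (i), the power $2$ in Theorem 3.2 cannot be increased. By (ii), the sequence $b_n$ in Corollary 3.3 cannot be linear in $n$.

More is possible when an upper bound on $\rho$ is known. Define

$$
\kappa(\rho_0)=\inf_{\text{rules}}\ \sup_{\text{instances with }\rho\le\rho_0}\ \text{rate}.
$$

These are the instances with $P^\star/P\le1/(1-\rho_0)$. The bounds for ExpBoN, uniform race and Metropolis–Hastings all give $\kappa(\rho_0)\le\rho_0$.

**Theorem 3.6 (Optimal Rate under a Bound on $\rho$).** *For $0<\rho_0\le3/4$,*

$$
\kappa(\rho_0)=\frac{\rho_0}{\bigl(1+\sqrt{1-\rho_0}\bigr)^2}.
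$$

*For $3/4<\rho_0<1$, we have $\kappa(\rho_0)\le e^{-4(1-\rho_0)}<\rho_0$. Moreover,*

$$
\lim_{\rho_0\to1}\frac{\log\kappa(\rho_0)}{\log\rho_0}=\frac{\pi^2}{2}.
$$

Hence $\kappa(\rho_0)<\rho_0$ for every $\rho_0$. When $\rho_0$ is close to one, the optimal rule asymptotically needs about $4.93$ times fewer candidates than ExpBoN for the same guarantee. By Theorem 3.4 and Pinsker's inequality, the optimal rate in either KL direction is $\kappa(\rho_0)^2$.

**Numerical Example.** Liu, Wan, and Gündüz (2026) consider $P=(0.75,0.20,0.05)$, $r=(0.016,0.164,0.820)$ and $\lambda=0.5$. Here $\rho\approx0.7459$ and $a\approx0.2003$. The tuning-free rule of Theorem 3.2 lowers the rate from $0.7459$ to at most $1/3$, which is close to $\kappa(\rho)\approx0.3297$. At $n=100$, condition (1) holds for the polynomial of Theorem 3.2 with $m=56$. The TV error is then below $10^{-25}$, while that of ExpBoN is at least $q\rho^{100}>10^{-14}$.

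## 4 Conclusion and Future Work

Signed weights on the ranks of the exponential-noise scores improve the convergence rate of ExpBoN without further model or reward evaluations. The resulting family attains every achievable monotone rate in $\rho$.

Several questions remain. Our sufficient budget grows exponentially in $L$, so the results concern the high-accuracy regime, and we make no empirical claim about small budgets. For $3/4<\rho_0<1$, Theorem 3.4 determines $\kappa(\rho_0)$, but we have no closed form. Finally, RankBoN reads all $n$ rewards, and it would be useful to combine it with the early stopping available for ExpBoN.

## References

Block, A.; and Polyanskiy, Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.

Boas, R. P. 1954. *Entire Functions*. Academic Press.

Borwein, P.; and Erdélyi, T. 1995. *Polynomials and Polynomial Inequalities*. Springer.

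Cui, H.; and Liu, J. 2025. A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

De, A.; O'Donnell, R.; and Servedio, R. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

Ding, Z.; et al. 2021. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

Golub, G. H.; and Varga, R. S. 1961. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.

Kurennoy, A.; Yarullin, R.; and Reid, F. 2026. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Liu, Y.; Wan, S.; and Gündüz, D. 2026. ExpBoN: Exponential-noise Best-of-$n$ for efficient test-time LLM alignment. arXiv:2609.21899.

McKenna, R.; and Sheldon, D. 2020. Permute-and-flip: A new mechanism for differentially private selection. *NeurIPS*.

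Moitra, A.; and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Nacu, Ş.; and Peres, Y. 2005. Fast simulation of new coins from old. *Annals of Applied Probability* 15.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. arXiv:1702.05574.

Ramshaw, L. 1989. Blossoms are polar forms. *Computer Aided Geometric Design* 6.

Shin, S.; Pang, J.; and Jun, K.-S. 2026. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Stiennon, N.; et al. 2020. Learning to summarize with human feedback. *NeurIPS*.

van der Maas, G. J. 1954. A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics* 25.

Verdun, C. M.; Oesterling, A.; Lakkaraju, H.; and Calmon, F. P. 2025. Soft Best-of-$n$ sampling for model alignment. *ISIT*.

Vinayak, R. K.; Kong, W.; Valiant, G.; and Kakade, S. M. 2019. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

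Wu, Y.; and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

## A Appendices

### A.1 Polynomial Estimates

For $z\in\mathbb C$, let $N(z)=|z|+|1-z|\ge1$. We have $N(\sin^2(\tau/2))=\cosh(\operatorname{Im}\tau)$ for all complex $\tau$.

**Lemma A.1.** *Let $h$ and $g$ have degrees at most $k$ and $j$.*

*(i) $|h(z)|\le\|h\|_kN(z)^k$ for all $z\in\mathbb C$.*

*(ii) If $|h|\le AN^k$ on $\mathbb C$, then $\|h\|_k\le(k+1)A$.*

*(iii) $\|hg\|_{k+j}\le\|h\|_k\|g\|_j$.*

*Proof.* Part (i) is the triangle inequality. For (ii), the polynomial

$$
\sum_lh_l\binom kl y^l=(1+y)^kh\Bigl(\frac y{1+y}\Bigr)
$$

has modulus at most $A(1+|y|)^k$. For $0<l<k$, Cauchy's estimate on $|y|=l/(k-l)$ gives $|h_l|\le A/\Pr(\mathrm{Bin}(k,l/k)=l)$. This probability is at least $1/(k+1)$ because $l$ is the mode. The other two coefficients are $h(0)$ and $h(1)$. For (iii), Vandermonde's identity shows that each coefficient of $hg$ is a convex combination of products $h_lg_{l'}$. ∎

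The *polar form* of $h$ (Ramshaw 1989) is

$$
h^{[k]}(x_1,\dots,x_k)=\sum_{J\subseteq\{1,\dots,k\}}h_{|J|}\prod_{j\in J}x_j\prod_{j\notin J}(1-x_j).
$$

It is symmetric, affine in each variable, and equal to $h(z)$ at $(z,\dots,z)$. These properties determine it, since the elementary symmetric polynomials are linearly independent on the diagonal. It is bounded by $\|h\|_k$ on $[0,1]^k$. For bounded i.i.d. variables $Y_j$, it satisfies $\mathbb E\,h^{[k]}(Y_1,\dots,Y_k)=h(\mathbb EY_1)$.

By uniqueness, the polar form of $(1-z)^mh$ in $m+k$ variables is the average of $h^{[k]}(x_{J^c})\prod_{j\in J}(1-x_j)$ over all sets $J$ of size $m$. Therefore

$$
\bigl|\bigl((1-z)^mh\bigr)^{[m+k]}(x)\bigr|\le(1-a)^m\|h\|_k\qquad\text{for }x\in[a,1]^{m+k}. \tag{3}
$$

**Lemma A.2.** *Let $z_0\in(0,1)$, $\gamma=\frac{1-\sqrt{z_0}}{1+\sqrt{z_0}}$ and $\theta=\min\{1,2\sqrt{z_0}\}$. For an integer $0\le d\le\theta k$, put*

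$$
T(z)=C_d\Bigl(\frac{1+z_0-2z}{1-z_0}\Bigr)\Big/C_d\Bigl(\frac{1+z_0}{1-z_0}\Bigr).
$$

*Then $\|T\|_k\le2(k+1)$, and $|T|\le2\gamma^d$ on $[z_0,1]$. If $z_0=1/4$, then also $|T(z)|\le2(1-z)^{2d}$ on $[0,1/4]$.*

*Proof.* If $x=\cos\tau$, then $|x-1|+|x+1|=2\cosh(\operatorname{Im}\tau)$ and $|C_d(x)|\le e^{d|\operatorname{Im}\tau|}$. Define

$$
g(z)=\operatorname{arcosh}\frac{|z-z_0|+|1-z|}{1-z_0}.
$$

The denominator of $T$ is $\cosh(dg(0))$, so $|T(z)|\le2e^{d(g(z)-g(0))}$. Since $e^{-g(0)}=\gamma$ and $g=0$ on $[z_0,1]$, the bound on that interval follows.

For $v\ge1$, let $\psi(v)=\operatorname{arcosh}\frac{v+z_0}{1-z_0}$. Then $g(z)\le\psi(N(z))$ and $g(0)=\psi(1)$. Also

$$
\psi'(v)^{-2}=v^2-1+2z_0(v+1)\ge(v^2-1)+4z_0\ge\theta^2v^2.
$$

Integrating gives $g(z)-g(0)\le\theta^{-1}\log N(z)$. Thus $|T|\le2N^k$, and Lemma A.1(ii) applies.

If $z_0=1/4$ and $0\le z<1/4$, then $g'(z)=-\bigl((\tfrac14-z)(1-z)\bigr)^{-1/2}\le-2/(1-z)$. Integrating proves the last claim. ∎

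### A.2 Proofs for Section 3.1

#### Proof of Theorem 3.1

*Integral formula.* Write $w_i=w(X_i)$. Sorting the scores in decreasing order is the same as sorting $e^{-E_i}/w_i$ in increasing order. Given the candidates, these variables are independent, and the $i$-th is uniform on $(0,1/w_i)$. Conditional on the $i$-th being equal to $t$, its rank minus one is a sum of independent Bernoulli variables with means

$$
x^{(i)}(t)=\bigl(\min\{tw_j,1\}\bigr)_{j\ne i}.
$$

The degree-$(n-1)$ Bernstein coefficients of $-S'$ are $n(s_l-s_{l+1})$. Hence

$$
\sigma_i=\frac{w_i}{n}\int_0^{1/w_i}(-S')^{[n-1]}\bigl(x^{(i)}(t)\bigr)\,dt. \tag{4}
$$

*Nonnegativity.* With $(1-z)^n$ in place of $S$, formula (4) gives

$$
\pi_{i1}\ge w_i\int_0^1(1-t)^{n-1}dt\ge a/n.
$$

Put $V=T-(1-z)^k$ and $D=S-(1-z)^n=(1-z)^mV$. The Bernstein coefficients of $V$ are those of $T$, except that the zeroth is $0$. Consequently

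$$
\|V\|_k\le\|T\|_k,\qquad\|V/z\|_{k-1}\le k\|T\|_k,\qquad\|V'\|_{k-1}\le2k\|T\|_k.
$$

By (4),

$$
\pi_{i1}-\sigma_i=\frac{w_i}n\int_0^{1/w_i}(D')^{[n-1]}\bigl(x^{(i)}(t)\bigr)\,dt.
$$

For $t\le1$ we have $x^{(i)}(t)=tw_{-i}$, where $w_{-i}=(w_j)_{j\ne i}$. Since $\int_0^1D'(tz)\,dt=D(z)/z$, uniqueness of polar forms and (3) give

$$
\Bigl|\int_0^1(D')^{[n-1]}(tw_{-i})\,dt\Bigr|=\bigl|(D/z)^{[n-1]}(w_{-i})\bigr|\le k\|T\|_k(1-a)^m.
$$

For $t\ge1$, every coordinate of $x^{(i)}(t)$ lies in $[a,1]$. Applying (3) to $D'=(1-z)^mV'-m(1-z)^{m-1}V$ bounds the integrand in modulus by $(2k+m)\|T\|_k(1-a)^{m-1}$. The two ranges of integration have total length $1/w_i$, so

$$
|\pi_{i1}-\sigma_i|\le2\|T\|_k(1-a)^{m-1}\le a/n
$$

by (1). Thus $\sigma_i\ge0$.

*Output law.* Let $F(t)=\mathbb E_P\min\{tw(X),1\}$. Taking expectations in (4) and summing over $i$ gives

$$
\widehat P_n(x)=-P(x)w(x)\int_0^{1/w(x)}S'(F(t))\,dt.
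$$

For $t\le1$ we have $F(t)=(1-\rho)t$. This range contributes $(1-S(1-\rho))P^\star(x)$. Let $R_n(x)$ be the contribution of $1\le t\le1/w(x)$, which vanishes when $w(x)=1$. Since $F'(t)=\mathbb E_P[w(X)\mathbf 1\{tw(X)<1\}]$ almost everywhere and $F(1/a)=1$,

$$
\sum_x|R_n(x)|\le\int_1^{1/a}|S'(F(t))|\,F'(t)\,dt=\int_{1-\rho}^1|S'(z)|\,dz.
$$

*Divergences.* The event $\{r=r_{\max}\}$ gives the TV lower bound. Because $S(1)=0$, the last integral also bounds $|S(1-\rho)|$, which gives the TV upper bound. The integral is at most $2n\varepsilon_n$ because $S$ has at most $n$ intervals of monotonicity.

Markov's inequality states that a polynomial $h$ of degree at most $n$ satisfies $\max_J|h'|\le2n^2|J|^{-1}\max_J|h|$ on any compact interval $J$ (Borwein and Erdélyi 1995, Section 5.1). It gives

$$
\Bigl|\frac{\widehat P_n(x)}{P^\star(x)}-1\Bigr|\le\varepsilon_n+\Bigl(\frac1a-1\Bigr)\frac{2n^2\varepsilon_n}{\rho}\le\xi_n.
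$$

Each KL divergence is at most the corresponding $\chi^2$ divergence, hence at most $\xi_n^2/(1-\xi_n)\le2\xi_n^2$. ∎

#### Proof of Theorem 3.2

Apply Lemma A.2 with $z_0=1/4$ and $d=k$, so that $\gamma=1/3$ and $\theta=1$. It gives $\|T\|_k\le2n$ and $\varepsilon_n\le2\rho^m\varphi_2(\rho)^k$. The assumption on $m$ yields $(1-a)^{m-1}\le e^{-a(m-1)}\le a/(4n^2)$, so (1) holds. For $m=\lceil\sqrt n\rceil$, this assumption holds on each instance for all large $n$. All claims now follow from Theorem 3.1. ∎

#### Proof of Corollary 3.3

Take $k=\lfloor n/2\rfloor$ and

$$
T(z)=(1-(1+\beta_n)z)^k,\qquad\beta_n=\min\Bigl\{1,\sqrt{(b_n+1)/n}\Bigr\}.
$$

The Bernstein coefficients of $T$ are $(-\beta_n)^l$. Thus $\|T\|_k=1$, and (1) holds for large $n$. Since $\beta_n\to0$, for large $n$,

$$
\varepsilon_n\le\rho^m\max\{|\rho-\beta_n(1-\rho)|,\beta_n\}^k\le\rho^ne^{-k\beta_n(1-\rho)}.
$$

As $k\beta_n/(b_n+\log n)\to\infty$, Theorem 3.1 gives the claim. ∎

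### A.3 Proofs for Section 3.2

We first extract polynomials from an arbitrary selection rule. Fix $a\in(0,1)$ and two responses with weights $a$ and $1$. Let the second have probability $p\in(0,1)$, and put $z=a+(1-a)p=1-\rho$. Its target probability is $p/z$.

Let $A_n(p)$ be the probability that the rule returns the second response. Conditioning on the candidates shows that $A_n$ is a polynomial whose degree-$n$ Bernstein coefficients lie in $[0,1]$. Define

$$
T_n(z)=\frac{1-a}{a}\bigl(zA_n(p)-p\bigr),\qquad p=\frac{z-a}{1-a}.
$$

This polynomial has degree at most $n+1$. Writing $\mathrm{TV}_n(\rho)$ for the error of the rule on this instance, we have

$$
T_n(0)=1,\qquad|T_n(1-\rho)|\le\mathrm{TV}_n(\rho)/a\quad\text{for }0<\rho<1-a. \tag{5}
$$

For complex $z$ we have $N(p)\le\frac{1+a}{1-a}N(z)$. Parts (i) and (ii) of Lemma A.1 therefore give

$$
\|T_n\|_{n+1}\le\frac{2(n+2)}a\Bigl(\frac{1+a}{1-a}\Bigr)^n. \tag{6}
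$$

**Lemma A.3.** *Let $0\le\rho_0<1$, and let $\varphi:(\rho_0,1)\to[0,1]$ be nondecreasing. Suppose a rule has rate at most $\varphi(\rho)$ on all two-point instances with $\rho>\rho_0$. Then for every $\delta\in(0,1)$, some pair $(T,k)$ satisfies (2), with the last inequality restricted to $\rho_0<\rho\le1-\delta$.*

*Proof.* Take $a=\delta/3$, so that $\log\frac{1+a}{1-a}<\delta$. By (5) and (6), the pair $(T_n,n+1)$ satisfies the first two conditions for large $n$.

Partition $(\rho_0,1-\delta]$ into the finitely many nonempty sets of the form

$$
J_l=\{\rho:(l-1)\delta/2\le\varphi(\rho)<l\delta/2\},\qquad l\ge1.
$$

Each is a point or an interval. By (5), every $\rho\in J_l$ belongs, for all large $n$, to

$$
B_n=\{\rho\in J_l:|T_n(1-\rho)|\le(l\delta/2)^{n+1}\}.
$$

This settles the case where $J_l$ is a point. Otherwise $|B_n|\to|J_l|$ by bounded convergence.

The Remez inequality states that $\sup_J|h|\le C_k(2|J|/|B|-1)\sup_B|h|$ for a real polynomial $h$ of degree at most $k$, an interval $J$, and a set $B\subseteq J$ of positive measure (Borwein and Erdélyi 1995, Section 5.1). Here the Chebyshev factor is $e^{o(n)}$. Thus, for large $n$ and all $\rho\in J_l$,

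$$
|T_n(1-\rho)|\le\bigl((l+1)\delta/2\bigr)^{n+1}\le(\varphi(\rho)+\delta)^{n+1}.
$$

One large $n$ works for all $l$. ∎

#### Proof of Theorem 3.4

Lemma A.3 with $\rho_0=0$ shows that (a) implies (b). Clearly (c) implies (a).

Assume (b), and let $(T^{(j)},k_j)$ satisfy (2) with $\delta=1/j$, for $j\ge2$. Choose $j=j(n)\to\infty$ so slowly that $j\le n$ and $k_j\le\sqrt n$ for large $n$. Let $k$ be the largest multiple of $k_j$ not exceeding $(1-j^{-1/2})n$. Use RankBoN with $m=n-k$ and $T=(T^{(j)})^{k/k_j}$. These choices do not depend on the instance.

We have $m=o(n)$ and $m\ge n/\sqrt j\ge\sqrt n$. By Lemma A.1(iii), $\log\|T\|_k\le n/j=o(m)$. Hence (1) holds on every instance for large $n$. Since $\varphi$ is nondecreasing, $\varepsilon_n\le(\varphi(\rho)+1/j)^k$ once $\rho\le1-1/j$. Theorem 3.1 now gives (c). ∎

The remaining lower bounds use the following form of the classical logarithmic-integral argument.

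**Lemma A.4.** *Let $\omega:\mathbb R\to\mathbb R$ be continuous, positive for small $t\ne0$, and $O(\log(2+|t|))$. Suppose that*

$$
\frac1\pi\int_{\mathbb R}\frac{\omega(t)}{t^2}\,dt>b\ge0,
$$

*where the integral may be $+\infty$. Then there are $t_0,\eta>0$, depending only on $\omega$ and $b$, with the following property. For all $A,k>0$, every entire function $F$ of exponential type at most $kb$ with $|F|\le Ae^{-k\omega}$ on $\mathbb R$ satisfies $|F(z)|\le Ae^{-\eta k}$ for $|z|\le t_0$.*

*Proof.* An entire function of exponential type at most $kb$ with $\int\log^+|F(t)|\,(1+t^2)^{-1}dt<\infty$ satisfies

$$
\log|F(z)|\le kb|y|+\frac{|y|}\pi\int\frac{\log|F(t)|}{|t-z|^2}\,dt,\qquad y=\operatorname{Im}z\ne0
$$

(Boas 1954, Section 6.5). Hence $|F|\le Ae^{k\Psi}$, where

$$
\Psi(z)=|y|\Bigl(b-\frac1\pi\int\frac{\omega(t)}{|t-z|^2}\,dt\Bigr).
$$

The function $\Psi$ extends continuously to the real axis with values $-\omega$. Let $z\to0$, using Fatou's lemma for $t$ near $0$ and dominated convergence elsewhere. This shows that the bracket is negative for all small nonreal $z$. So $\Psi<0$ on some circle $|z|=t_0$, including its two real points. By compactness, $\Psi\le-\eta<0$ on that circle. The maximum principle finishes the proof. ∎

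#### Proof of Theorem 3.5

*(i)* Suppose the rate is at most $\rho^c$ on all two-point instances with $\rho>\rho_0$. Take $(T,k)$ from Lemma A.3, and put $z_0=1-\rho_0$ and $\delta'=\delta\max\{c+1,\rho_0^{-c}\}$. For $0\le x<z_0$,

$$
|T(x)|\le e^{(\delta'-cx)k}.
$$

For $x\ge\delta$ this follows from $\log((1-x)^c+\delta)\le-cx+\delta\rho_0^{-c}$. For $x<\delta$ it follows from $|T(x)|\le e^{\delta k}$. In addition, Lemma A.1(i) gives $|T(x)|\le e^{\delta k}(1+2|x|)^k$ for all real $x$.

Let $\omega$ be the even function equal to $(c-2)|t|$ for $|t|\le z_0/2$, equal to $-2\log(1+2|t|)$ for $|t|\ge z_0$, and linear in between. The bounds above show that $F(z)=T(z)T(-z)$ satisfies $|F|\le e^{2\delta'k}e^{-k\omega}$ on $\mathbb R$.

Since $c>2$, we have $\int\omega(t)t^{-2}dt=+\infty$. Lemma A.4 with $b=0$ gives $1=F(0)\le e^{(2\delta'-\eta)k}$, with $\eta$ independent of $\delta$. This is false for small $\delta$.

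*(ii)* Use (5) with $a=1-\rho_0$, and put

$$
\gamma=\frac{1-\sqrt a}{1+\sqrt a},\qquad\rho(\zeta)=\rho_0\frac{(1+\zeta)^2}{4\zeta}.
$$

Then $\rho(\gamma)=1$ and $\rho(e^{i\vartheta})=\rho_0\cos^2(\vartheta/2)$. Let $\mu$ be the Poisson measure on the unit circle for the point $\gamma$. The function $\zeta^{n+1}T_n(1-\rho(\zeta))$ is a polynomial, so the logarithm of its modulus is subharmonic. Hence

$$
(n+1)\log\gamma\le\int\log\bigl(\mathrm{TV}_n(\rho(\zeta))/a\bigr)\,d\mu(\zeta).
$$

Divide by $n$ and apply the reverse Fatou lemma, using $\mathrm{TV}_n\le1$. This gives

$$
\int\log\operatorname{rate}(\rho(\zeta))\,d\mu(\zeta)\ \ge\ \log\gamma\ =\ \int\log\rho(\zeta)\,d\mu(\zeta). \tag{7}
$$

For the equality, note that $\rho(\zeta)=\rho_0|1+\zeta|^2/4$ on the circle, that $\int\log|1+\zeta|\,d\mu=\log(1+\gamma)$, and that $\rho_0(1+\gamma)^2/4=\gamma$. By (7), the rate cannot be smaller than $\rho$ for every $\rho\in(0,\rho_0)$. ∎

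#### Proof of Theorem 3.6

Put $z_0=1-\rho_0$, and let $\gamma$ and $\theta$ be as in Lemma A.2. Then $\gamma=\rho_0/(1+\sqrt{z_0})^2$.

For $v\in(0,1)$, apply Theorem 3.4 to the function equal to $v$ on $(0,\rho_0]$ and to $1$ on $(\rho_0,1)$. It shows that $\kappa(\rho_0)\le v$ whenever, for all large $k$, there is a real polynomial $T$ of degree at most $k$ with

$$
T(0)=1,\qquad\|T\|_k\le e^{o(k)},\qquad\max_{[z_0,1]}|T|\le e^{o(k)}v^k. \tag{8}
$$

*The first two claims.* Lemma A.2 with $d=\lfloor\theta k\rfloor$ gives (8) with $v=\gamma^\theta$. Inequality (7) gives $\kappa(\rho_0)\ge\gamma$. If $\rho_0\le3/4$, then $\theta=1$ and the two bounds agree. Otherwise $\theta=2\sqrt{z_0}$, and $\gamma\le e^{-2\sqrt{z_0}}$ gives $\gamma^\theta\le e^{-4z_0}<1-z_0$.

For the limit, substitute $z=\sin^2(\tau/2)$ and let $\tau_0=2\arcsin\sqrt{z_0}$. Since $\tau_0^2\sim-4\log\rho_0$ as $\rho_0\to1$, it suffices to prove that

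$$
-\log\kappa(\rho_0)\sim\pi^2\tau_0^2/8. \tag{9}
$$

*Achievability in (9).* For $0\le s<1$, let

$$
I(s)=\sup_{y\ge0}(sy-\log\cosh y)=\sum_{l\ge1}\frac{s^{2l}}{2l(2l-1)}.
$$

The ratio $I(s)/s^2$ is increasing and tends to $1/2$ as $s\to0$. Fix $\alpha\in(0,1)$, put $c=I(\alpha)$, and assume that

$$
\nu:=\tau_0-\frac{4c}{\pi\alpha}>0.
$$

We construct polynomials satisfying (8) with $v=e^{-c}$.

Let $K=\lceil\sqrt k\rceil$, $M=2ck/(\pi K)$ and $d_l=1-(l/K)^2$. Consider the following product of the Dolph–Chebyshev functions of van der Maas (1954):

$$
G(x)=\prod_{l=1}^K\frac{\cosh\bigl(M\sqrt{d_l-x^2}\bigr)}{\cosh\bigl(M\sqrt{d_l}\bigr)}.
$$

It is even, entire, real on $\mathbb R$, and of exponential type at most $MK$. Also $G(0)=1$. For real $x$, the $l$-th factor has modulus at most $2\exp\bigl(M\sqrt{(d_l-x^2)_+}-M\sqrt{d_l}\bigr)$. Comparing Riemann sums with the area of a quarter disc gives

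$$
\sum_l\sqrt{(d_l-x^2)_+}\le\frac{\pi K}4(1-x^2)_+,\qquad\sum_l\sqrt{d_l}\ge\frac{\pi K}4-1.
$$

Therefore, uniformly in real $x$,

$$
G(x)^2\le e^{O(\sqrt k)}e^{-ck\min\{x^2,1\}}. \tag{10}
$$

Define

$$
H(u)=G\Bigl(\frac u{\alpha k}\Bigr)^2\Bigl(\frac{\sin(\nu u/2)}{\nu u/2}\Bigr)^2.
$$

This even entire function has type at most $2MK/(\alpha k)+\nu=\tau_0$. On $\mathbb R$ it is nonnegative and $O(u^{-2})$, and $H(0)=1$.

By the Paley–Wiener theorem, an entire function of type at most $\tau_0$ that is square integrable on $\mathbb R$ is the Fourier transform of a function supported in $[-\tau_0,\tau_0]$. Here that function is continuous on $\mathbb R$, because $H$ is integrable. Up to a constant, its Fourier series on $[-\pi,\pi]$ is the absolutely convergent series $\sum_jH(j)e^{ij\tau}$. Hence

$$
\sum_{j\in\mathbb Z}H(j)\cos j\tau=0\qquad\text{for }\tau_0\le\tau\le\pi. \tag{11}
$$

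Since $\cos j\tau=C_{|j|}(1-2z)$, the formula

$$
T(z)=\frac{\sum_{|j|\le\alpha k}H(j)\cos j\tau}{\sum_{|j|\le\alpha k}H(j)}
$$

defines a real polynomial of degree at most $k$ with $T(0)=1$. The denominator is at least $1$. On $[z_0,1]$, (10) and (11) give

$$
|T|\le\sum_{|j|>\alpha k}H(j)\le e^{O(\sqrt k)-ck}.
$$

For complex $z$ and $|j|\le\alpha k$,

$$
|\cos j\tau|\le e^{|j\operatorname{Im}\tau|}\le e^{kI(|j|/k)}N(z)^k\le e^{ck(j/(\alpha k))^2}N(z)^k.
$$

Together with (10) and Lemma A.1(ii), this gives $\|T\|_k\le e^{O(\sqrt k)}$. Thus (8) holds, and $-\log\kappa(\rho_0)\ge I(\alpha)\ge\alpha^2/2$.

For any fixed $s\in(0,1)$, the choice $\alpha=s\pi\tau_0/2$ has $\alpha<1$ and $\nu>0$ when $\tau_0$ is small. It yields $-\log\kappa(\rho_0)\ge s^2\pi^2\tau_0^2/8$. Letting $s\to1$ proves one half of (9).

*Converse in (9).* Let $0<c<-\log\kappa(\rho_0)$. We claim that

$$
\frac c{1+c}\le\frac{\pi^2\tau_0^2}8, \tag{12}
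$$

which implies the other half of (9).

By Theorem 3.4, for every small $\delta>0$ there is a pair $(T,k)$ with $T(0)=1$, $\|T\|_k\le e^{\delta k}$ and $|T|\le e^{-ck}$ on $[z_0,1]$. Replacing $T$ by a power, we may take $k$ as large as we wish. Define

$$
f(\tau)=T(\sin^2(\tau/2))\,e^{-ck\tau^2/2},
$$

$$
\widehat f(u)=\int_{\mathbb R}f(\tau)e^{-iku\tau}d\tau,\qquad F(u)=\int_{-\tau_0}^{\tau_0}f(\tau)e^{-iku\tau}d\tau.
$$

Lemma A.1(i) and $\cosh y\le e^{y^2/2}$ give

$$
|f(x+iy)|\le e^{\delta k}e^{(1+c)ky^2/2-ckx^2/2}.
$$

For real $u$, shift the line of integration to $y=-u/(1+c)$. For large $k$ this gives

$$
|\widehat f(u)|\le e^{\delta k}e^{-ku^2/(2+2c)}.
$$

We also have $|f|\le e^{-ck}$ for real $\tau$ with $\tau_0\le|\tau|\le\pi$. Using the Gaussian factor for $|\tau|>\pi$, we obtain $|F-\widehat f|\le8e^{(\delta-c)k}$ on $\mathbb R$ for large $k$.

Thus $F$ is entire of type at most $k\tau_0$, and $|F|\le9e^{\delta k}e^{-k\omega}$ on $\mathbb R$, where

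$$
\omega(u)=\min\Bigl\{\frac{u^2}{2+2c},\,c\Bigr\},\qquad\frac1\pi\int_{\mathbb R}\frac{\omega(u)}{u^2}\,du=\frac1\pi\sqrt{\frac{8c}{1+c}}.
$$

Suppose (12) fails. Then the last quantity exceeds $\tau_0$. Lemma A.4 provides $t_0,\eta>0$, independent of $\delta$ and $k$, such that $|F|\le9e^{(\delta-\eta)k}$ on $[-t_0,t_0]$. Fourier inversion now gives

$$
1=f(0)\le\frac{k\,e^{\delta k}}{2\pi}\Bigl(2t_0\bigl(9e^{-\eta k}+8e^{-ck}\bigr)+\int_{|u|>t_0}e^{-ku^2/(2+2c)}du\Bigr).
$$

If $\delta<\min\{\eta,\,c,\,t_0^2/(2+2c)\}$, the right side tends to zero as $k\to\infty$. This contradiction proves (12), and hence the theorem. ∎
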